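\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\title{On the optimal rate of robust stabilization of nonholonomic systems with sampled or delayed measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth control-affine systems are studied whose control vector fields satisfy H\"ormander's condition at the origin and span at least a plane there. The input and the measured state carry unknown time-varying relative errors of a small size $\delta$, and the measurements are sampled with period $\varepsilon$ or delayed by $\varepsilon$. It is proved that no deterministic controller, whatever its memory and amplitude, guarantees a decay faster than $\delta^{C(t/\varepsilon)^{1/s}}$. Here $s$ is the number of distinct entries of the growth vector, which at a regular point equals the degree of nonholonomy $r$. Hence exponential stabilization that is robust to such errors is possible only for fully actuated systems. An explicit periodic sampled feedback locally attains the matching rate $\delta^{c(t/\varepsilon)^{1/s}}$. For small $\varepsilon$, it also tolerates a time-varying drift of order $\|x\|^r$. In the presence of input errors, drifts of any lower order rule out every rate faster than polynomial. The results are applied to an underwater vehicle and a car.
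\end{abstract}

\section{Introduction}

This paper is concerned with how fast a nonholonomic system can be stabilized by a controller that tolerates small errors. In the absence of errors, exponential convergence is provided by homogeneous feedback~\cite{MM97} and by oscillating controls with a sampled state~\cite{Zu16,GZ24}. Faster decay to a neighborhood of the origin is obtained in~\cite{GHZ26}. Grushkovskaya and Zuyev~\cite{GZ19} added an unknown time-varying drift to systems of degree of nonholonomy at most three. They proved exponential convergence for drifts of order $\|x\|^3$, and practical stability for bounded drifts, including those caused by input errors.

The robustness of exponential stabilizers is known to be delicate. Continuous homogeneous stabilizers can fail under arbitrarily small changes of the vector fields~\cite{LMS99}. Periodically updated open-loop controls withstand such time-invariant modeling errors~\cite{BR95,MS99,LO01}. Hybrid feedback tolerates measurement noise below a state-dependent margin supplied by the construction~\cite{PT06}. The effect of delays on a particular sliding mode controller is analyzed in~\cite{CB26}. Morin and Samson~\cite{MS08} raised, informally, the question of whether any exponential stabilizer of a nonholonomic system can be as robust as a linear stabilizer of a linear system, and they expected a negative answer. The negative results known to us concern special classes of feedback laws.

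We consider perturbations under which linear stabilizers remain exponentially stabilizing: a short sampling period or delay, together with small time-varying relative errors in the input and in the measurement. Such sector-bounded errors are the usual model for uncertain gains and logarithmic quantization~\cite{FX05}. For these perturbations, and for control vector fields of rank at least two, we prove the negative answer for \emph{all} deterministic controllers. We also find the best local rate that remains possible. It is a stretched exponential whose exponent is determined by the Lie brackets. Finally, we show that the cubic order of the drift in~\cite{GZ19} is exactly the critical one for systems of degree three once relative input errors are present.

Section~2 contains the problem statement, the control design, and the main theorems. They are proved in Section~3 and applied to examples in Section~4.

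\section{Main results}

\subsection{Problem statement}

Consider the system
\begin{equation}\label{sys}
\dot x=g(t,x)+\sum_{k=1}^m f_k(x)v_k,\qquad v=(I+A(t))u,\qquad y=(I+B(t))x,
\end{equation}
where $x$ belongs to a domain $D\subset\mathbb R^n$ containing the origin and $f_k\in C^\infty(D;\mathbb R^n)$. The controller receives the measurement $y$ and produces the command $u\in\mathbb R^m$, while $v$ is the input actually applied. The matrices $A,B$ and the drift $g$ are unknown.

Let $V_d$ be the span of the values at $x=0$ of all Lie brackets of $f_1,\dots,f_m$ of length at most $d$. The fields $f_k$ have length one, and $V_0=\{0\}$.

\begin{assumption}[Rank condition]\label{as1}
$\dim V_1\ge2$, and $V_r=\mathbb R^n$ for some $r$.
\end{assumption}

We take the least such $r$, which is the degree of nonholonomy. Let
$$
1=\omega_1<\omega_2<\dots<\omega_s=r
$$
be the values of $d$ for which $V_d\ne V_{d-1}$. If the origin is a regular point, i.e., the growth vector is constant near it, then $s=r$. Regularity is not assumed below.

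\begin{assumption}[Errors and drift]\label{as2}
The matrices $A,B$ are measurable, $g$ is measurable in $t$ and locally Lipschitz in $x$ uniformly in $t$, and
$$
\|A(t)\|\le\delta,\qquad \|B(t)\|\le\delta,\qquad \|g(t,x)\|\le M\|x\|^p .
$$
\end{assumption}

The problem is to find the fastest decay of $\|x(t)\|$ that one controller can guarantee for all such $A$, $B$, and $g$.

\subsection{Notations and definitions}

For $\varepsilon>0$, put $t_j=j\varepsilon$, $j=0,1,2,\dots$

\begin{definition}
An $\varepsilon$-controller is any rule that, for each $j$, assigns to the record $y|_{[0,t_j]}$ a command $u\in L^1([t_j,t_{j+1});\mathbb R^m)$.
\end{definition}

No continuity, amplitude bound, or memory bound is required. The definition covers the sampled feedback $u=h(t,y(t_j))$ that generates the $\pi_\varepsilon$-solutions of~\cite{Zu16,GZ19}. It also covers dynamic and hybrid controllers that observe $y$ continuously with a delay of at least $\varepsilon$. Given an $\varepsilon$-controller, $A$, $B$, $g$, and $x(0)=x^0$, system~\eqref{sys} has a unique maximal solution.

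We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $|x|=\max_i|x_i|$, and $\mathbf e_i$ for the coordinate unit vectors. The Lie bracket is $[f,f']=\frac{\partial f'}{\partial x}f-\frac{\partial f}{\partial x}f'$. The \emph{length} of a control $v$ on an interval is $\int\|v\|\,dt$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the vector fields and on the choices made in Section~2.3. They may change from line to line.

\subsection{Control functions}

Choose brackets $X_1,\dots,X_n$ of lengths $w_1\le\dots\le w_n$ such that the vectors $X_i(0)$ with $w_i\le d$ form a basis of $V_d$ for every $d$. Put
$$
\mathcal F=\big(X_1(0),\dots,X_n(0)\big),\qquad a(y)=-\mathcal F^{-1}y .
$$
To each bracket we associate the usual piecewise constant commutator signal. The signal of $f_k$ is a constant control with integral $\mathbf e_k$. The signal of $-X$ is that of $X$, reversed in time and in sign. The signal of $[X,X']$ is the concatenation of those of $X,X',-X,-X'$. Let $\phi_i^\pm$ be the $1$-periodic function that performs the signal of $\pm X_i$ on $[\frac{i-1}n,\frac in)$ and vanishes on the rest of $[0,1)$. When a signal is compressed in time, its amplitude is increased by the same factor.

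Let $w(y)=w_i$, where $i$ is the first index for which $|a_i(y)|$ is maximal. We define $u=h^\varepsilon(t,y(t_j))$ on $[t_j,t_{j+1})$, where
\begin{equation}\label{cont}
h^\varepsilon(t,y)=\frac1\varepsilon\sum_{i:\ w_i=w(y)}|a_i(y)|^{1/w_i}\,
\phi_i^{\,\mathrm{sign}\,a_i(y)}\Big(\frac t\varepsilon\Big),
\end{equation}
and the terms with $a_i(y)=0$ are omitted. The parametrization by roots of the components of $-\mathcal F^{-1}y$ follows~\cite{GZ19,GZ24}. The difference is that, in each period, \eqref{cont} excites only the brackets of the same length as the currently dominant one.

\subsection{Stabilization of system~(\ref{sys})}

\begin{theorem}\label{thm_up}
Let Assumption~\ref{as1} hold. There exist $\delta_0,\rho_0,c,C>0$ with the following property. If Assumption~\ref{as2} holds with $0<\delta\le\delta_0$, $p=r$, and $\varepsilon M\le\delta$, then every solution of~\eqref{sys}, \eqref{cont} with $\|x^0\|\le\rho_0$ is defined for all $t\ge0$ and satisfies
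$$
\|x(t)\|\le\min\Big\{C\|x^0\|^{1/r},\ C_\delta\,\delta^{\,c\,(t/\varepsilon)^{1/s}}\Big\},
$$
where $C_\delta$ may also depend on $\delta$.
\end{theorem}

Our main result states that no controller improves this rate, apart from the value of the constants.

\begin{theorem}\label{thm_low}
Let Assumption~\ref{as1} hold and $g=0$. There exist $\delta_0,C>0$ with the following property. For every $\delta\in(0,\delta_0]$, $\varepsilon>0$, $x^0\in D\setminus\{0\}$, and every $\varepsilon$-controller, there are $A,B$ satisfying Assumption~\ref{as2} such that the solution of~\eqref{sys} obeys
$$
\|x(t)\|\ge\kappa\,\delta^{\,C\,(t/\varepsilon)^{1/s}}
$$
on its whole interval of existence. Here $\kappa=\kappa(\delta,x^0)>0$ does not depend on the controller.
\end{theorem}

Since $s=1$ only if $r=1$, the two theorems give the following statement.

\begin{corollary}
Let Assumption~\ref{as1} hold, $g=0$, and $\varepsilon>0$. There exist $\delta>0$ and an $\varepsilon$-controller under which all solutions starting near the origin tend to zero exponentially, for all $A,B$ from Assumption~\ref{as2}, if and only if $f_1(0),\dots,f_m(0)$ span $\mathbb R^n$.
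\end{corollary}

The mechanism is easy to describe for $r=2$. Removing a displacement $z$ in a bracket direction takes a loop of size $\sqrt z$. Because of the input errors, this loop fails to close by about $\delta\sqrt z$. The remaining displacement, of order $\delta z$, is hidden by the measurement error until this gap has been reduced to the order of $z$. Thus the $q$th correction costs a number of periods proportional to $q$, and only about $\sqrt{t/\varepsilon}$ corrections fit into time $t$.

The next result shows that the order of the drift in Theorem~\ref{thm_up} is sharp, even for exact measurements.

\begin{theorem}\label{thm_drift}
Let Assumption~\ref{as1} hold and $B=0$.

(a) There exist $\delta_0,\rho_0,C>0$ and, for each $\varepsilon>0$, a sampled feedback such that $\|x(t)\|\le C\|x^0\|^{1/r}2^{-t/\varepsilon}$ whenever $\|x^0\|\le\rho_0$ and Assumption~\ref{as2} holds with $p=r$ and $\varepsilon M\le\delta\le\delta_0$.

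(b) Let $1\le p<r$ and $\delta,M,\varepsilon>0$. For every $\varepsilon$-controller and every $x^0\in D\setminus\{0\}$, there are $A$ and $g$ satisfying Assumption~\ref{as2} such that $\|x(t)\|\ge\kappa(1+t)^{-K}$ on the whole interval of existence. Here $\kappa>0$, and $K$ depends only on $p$ and $r$.
\end{theorem}

Part~(a) is a standard iterated steering argument in the spirit of~\cite{BR95,MS99,LO01}, and is included for comparison with part~(b).

\emph{Remark.} The proof of Theorem~\ref{thm_up} uses the input error only through the bound $\int\|v-u\|\,dt\le C\delta\int\|u\|\,dt$ on each period. It therefore also covers small errors in the switching times within a period. The proof is unchanged if all signals are compressed into the second half of the period, so that $y(t_j)$ may arrive with a delay of $\varepsilon/2$.

\section{Proofs of the main results}

\subsection{Auxiliary estimates}

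We rescale time so that $\varepsilon=1$, which replaces $M$ by $\varepsilon M$. We use two standard facts~\cite{Bel96,Jean14}. First, there are smooth \emph{privileged coordinates} of the form $\mathcal F^{-1}x+O(\|x\|^2)$ with the following property. If the $l$th coordinate is given the weight $w_l$, then the Taylor series of the $i$th component of each $f_k$ contains only monomials of weighted degree at least $w_i-1$. From now on $x$ denotes these coordinates, so that $X_i(0)=\mathbf e_i$, and all estimates refer to a small neighborhood of the origin. Second, by the ball--box theorem, for $g=0$ every small $x$ can be steered to $0$ by a control of length at most $C\max_i|x_i|^{1/w_i}$.

For $w=1,\dots,r$, define
$$
\mu_w(x)=\max_i|x_i|^{1/\min\{w_i,w\}},\qquad
\nu_w(x)=\max\Big\{\mu_{w-1}(x),\ \max_{i:\,w_i=w}|x_i|^{1/w}\Big\},
$$
where $\mu_0=0$. For $|x|\le1$, we have $\mu_1=|x|$, $\nu_r=\mu_r$, and
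\begin{equation}\label{gauge}
|x|\le\mu_w\le|x|^{1/w},\qquad \mu_{w-1}\le\nu_w\le\mu_w,\qquad
\mu_{w'}^{w'}\le\mu_w^w\ \text{ for } w'\ge w .
\end{equation}

For a control $v$ on an interval and a word $J=(k_1,\dots,k_d)$, put
$$
S_J(v)=\int_{\tau_1<\dots<\tau_d}v_{k_1}(\tau_1)\cdots v_{k_d}(\tau_d)\,d\tau .
$$
The series $S(v)=1+\sum_JS_J(v)Z_{k_1}\cdots Z_{k_d}$ in noncommuting letters $Z_k$ is invariant under time reparametrization and multiplicative under concatenation. Its logarithm is a Lie series~\cite{Chen57}. Let $\Lambda(v)$ be this logarithm truncated at degree $r$. It belongs to the free nilpotent Lie algebra $\mathfrak g$ of step $r$. We denote homogeneous components by $\xi^{(d)}$ and fix a norm on $\mathfrak g$ with $|\xi|=\max_d|\xi^{(d)}|$. Note that $\Lambda^{(d)}(\lambda v)=\lambda^d\Lambda^{(d)}(v)$. If $Y_i\in\mathfrak g$ is the formal bracket defining $X_i$, then over one period $\Lambda(\phi_i^\pm)=\pm Y_i$ up to terms of degree greater than $w_i$.

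Let $\Phi_v(x)$ be the endpoint of the solution from $x$ with $g=0$ and a control $v$ of small length $L$. Regarding $f_J=f_{k_1}\cdots f_{k_d}$ as a differential operator, we have the Chen--Fliess expansion
\begin{equation}\label{cf}
\Phi_v(x)_i=x_i+\sum_{1\le|J|\le d}S_J(v)\,(f_Jx_i)(x)+O(L^{d+1}).
\end{equation}
Gr\"onwall's inequality gives
\begin{equation}\label{gron}
\Phi_v(\tilde x)-\Phi_v(x)=\tilde x-x+O(L|\tilde x-x|).
\end{equation}
It also shows that replacing $v$ by $v'$ and adding a drift moves the solution by $O\big(\int(\|v'-v\|+|g|)\,dt\big)$.

\begin{lemma}\label{lem_est}
(i) Along a solution with $|g|\le|x|^r$, the functions $\mu_w$ and $\nu_w$ change by at most $C\int(\|v\|+|x|)\,dt$. If $g=0$, then the term $|x|$ can be omitted, and $|\dot x_i|\le C\mu_{w_i}(x)^{w_i-1}\|v\|$.

(ii) There are polynomials $P_i$ such that
\begin{equation}\label{exp}
\Phi_v(x)_i=x_i+P_i(x,\Lambda(v))+O\big(L(\mu_{w_i}(x)+L)^{w_i}\big).
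\end{equation}
The polynomial $P_i$ is homogeneous of degree $w_i$ when $x_l$ has weight $w_l$ and $\Lambda^{(d)}$ has weight $d$. It vanishes for $\Lambda=0$ and involves no $x_l$ with $w_l\ge w_i$. Adding $\xi Y_l$ with $\xi\in\mathbb R$ and $w_l\ge w_i$ to $\Lambda$ adds $\xi$ to $P_i$ if $l=i$, and leaves $P_i$ unchanged otherwise.
\end{lemma}

\begin{proof}
Suppose that all Taylor monomials of a smooth function have weighted degree at least $d$, where $d\le w$. Then the function is $O(\mu_w^d)$. Indeed, this holds for each monomial and for a remainder $O(|x|^d)$.

In particular, $f_kx_i=O(\mu_w^{w'-1})$ with $w'=\min\{w_i,w\}$. At almost every time at which $\mu_w=|x_i|^{1/w'}>0$, we obtain
$$
|\dot\mu_w|\le\mu_w^{1-w'}|\dot x_i|\le C\|v\|+\mu_w^{1-w'}|g|\le C\|v\|+|x| .
$$
Integrating this bound for $\max\{\mu_w,\eta\}$ and letting $\eta\to0$ proves (i) for $\mu_w$. The same argument applies to $\nu_w$, because $|x|^{w-1}\le\nu_w^{w-1}$ and $f_kx_i=O(\nu_w^{w-1})$ for $w_i=w$.

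For (ii), take $d=w_i$ in~\eqref{cf}. Each $f_k$ lowers weighted degrees by at most one. Hence $f_Jx_i$ is a homogeneous polynomial of degree $w_i-|J|$ plus $O(\mu_{w_i}^{w_i-|J|+1})$. Since $|S_J|\le L^{|J|}$ and $S=\exp\Lambda$ up to degree $r$, we get~\eqref{exp}. Every monomial of $P_i$ contains a component of $\Lambda$. The component $\Lambda^{(w_i)}$ enters linearly, and for $w_l=w_i$ the bracket $Y_l$ contributes $(X_lx_i)(0)$. This gives the remaining assertions.
\end{proof}

The next lemma is a uniform version of the known genericity of nonsingular controls, cf.~\cite{Cor92,Son95}.

\begin{lemma}\label{lem_ball}
For each $\eta>0$ there is a $\beta>0$ such that, for every $v^0\in L^\infty([0,1];\mathbb R^m)$ with $\|v^0\|_\infty\le2$, the set $\{\Lambda(v):\|v-v^0\|_\infty\le\eta\}$ contains a closed ball of radius $\beta$ in $\mathfrak g$.
\end{lemma}

\begin{proof}
The polynomial map $\Lambda$ is the endpoint map of a bracket-generating system on the free nilpotent group. It is therefore a submersion at some control $v^*$. Choose $h_1,\dots,h_q\in L^\infty$, $q=\dim\mathfrak g$, whose images under $d\Lambda(v^*)$ form a basis. The determinant of the vectors $d\Lambda(v)h_l$ is a nonzero polynomial on a line through $v^0$ and $v^*$. Thus there is an $h_0$ with $\|h_0\|_\infty<\eta/2$ such that
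$$
\zeta\mapsto\Lambda\big(v^0+h_0+\zeta_1h_1+\dots+\zeta_qh_q\big)
$$
is a local diffeomorphism at $\zeta=0$. Iterated integrals are weak-$*$ continuous on bounded sets. Hence, for fixed $h_0,\dots,h_q$, the coefficients of this polynomial in $\zeta$ depend weak-$*$ continuously on $v^0$. By the inverse function theorem, one radius serves all controls in a weak-$*$ neighborhood of $v^0$ in the set $\{\|v\|_\infty\le2\}$. This set is weak-$*$ compact, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_up}}

\emph{One period.} Put $x^j=x(j)$ and $a=a(y(j))$. We say that step $j$ has \emph{degree} $w=w(y(j))$ and \emph{size} $\ell=|a|^{1/w}$. In privileged coordinates,
$$
|a+x^j|\le C(\delta+|x^j|)|x^j|\le|x^j|/4
$$
for small $\delta$ and $x^j$. Hence $|x^j|\le2\ell^w$, and $|x_i^j|\ge\ell^w/2$ for some $i$ with $w_i=w$. The command has length $O(\ell)$, so $|x(t)|\le C\ell$ during the step. Furthermore,
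$$
\Lambda^{(d)}(u)=0\ \ (d<w),\qquad \Lambda^{(w)}(u)=\sum_{w_i=w}a_iY_i,\qquad
|\Lambda^{(d)}(v)-\Lambda^{(d)}(u)|\le C\delta\ell^d .
$$
By~\eqref{gron}, $x^{j+1}=x^j+\Phi_v(0)+O(\ell^{w+1}+\delta\ell^r)$. Applying~\eqref{exp} at $x=0$, we get
$$
|x_i^{j+1}|\le C(\delta+\ell)\ell^{w_i}\ \text{ if } w_i\le w,\qquad
|x_i^{j+1}|\le C\ell^{w}\ \text{ if } w_i>w .
$$
Together with Lemma~\ref{lem_est}(i), these estimates yield constants $C_0,C_1$ such that
\begin{equation}\label{step}
\ell\le2\nu_w(x^j),\qquad \nu_w(x^{j+1})\le\theta\ell,\qquad
|\nu_d(x(t))-\nu_d(x^j)|\le C_0\ell
\end{equation}
for all $d\le r$, $t\in[j,j+1]$, and $\theta\ge C_1(\delta+\ell)^{1/r}$.

\emph{Stability.} A \emph{$k$-string} is a finite sequence of consecutive steps of degree at most $\omega_k$. A $0$-string is empty. Define
$$
K_0=0,\qquad H_k=2(1+C_0K_{k-1}),\qquad K_k=K_{k-1}+4H_k,
$$
and suppose that~\eqref{step} holds with a common $\theta\le\theta_0=K_s^{-2}$. We claim that the sizes in a $k$-string starting at $x^j$ sum to at most $K_k\nu$, where $\nu=\nu_{\omega_k}(x^j)$.

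We argue by induction on $k$. The steps of degree $\omega_k$ divide the string into $(k-1)$-strings. By~\eqref{gauge}, the first of these has total size at most $K_{k-1}\nu$. By~\eqref{step}, the first step of degree $\omega_k$ then has size at most $H_k\nu$. After a step of degree $\omega_k$ and size $\ell$, we have $\nu_{\omega_k}\le\theta\ell$. Therefore the following $(k-1)$-string has total size at most $K_{k-1}\theta\ell\le\ell$, and the next step of degree $\omega_k$ has size at most
\begin{equation}\label{ratio}
H_k\theta\ell\le\sqrt\theta\,\ell\le\ell/2 .
\end{equation}
Summation proves the claim. For $k=s$, it gives
\begin{equation}\label{stab}
|x(t)|\le\nu_r(x(t))\le(1+C_0K_s)|x^j|^{1/r},\qquad t\ge j .
\end{equation}
Take $\delta_0$ and $\rho_0$ small. Then~\eqref{stab} and induction on the steps show that the solution never leaves a neighborhood in which~\eqref{step} holds with $\theta=\theta_0$ and $\ell\le1$.

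\emph{Rate.} Fix an integer $N\ge0$, and call a step \emph{large} if its size exceeds $\theta^{N/2}$. Let $Q_k$ be the supremum of the number of large steps in a $k$-string. By~\eqref{ratio}, such a string has at most $N$ large steps of degree $\omega_k$. After a step of degree $\omega_k$ that is not large, no step of the string is large, because $K_k\theta\le1$. Thus
$$
Q_k\le N+(N+1)Q_{k-1},\qquad\text{whence}\qquad Q_s<(N+1)^s .
$$
Consequently, $|x^j|\le2\theta^{N/2}$ for some $j<(N+1)^s$, and~\eqref{stab} gives
\begin{equation}\label{rate}
|x(t)|\le C\theta^{N/(2r)}\quad\text{for } t\ge(N+1)^s .
\end{equation}
With $\theta=\theta_0$, this shows that all sizes are at most $\delta$ after a time depending only on $\delta$. From that time on, we apply~\eqref{rate} with $\theta=\delta^{1/(2r)}$, which is allowed for small $\delta_0$. This proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_low}}

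Fix an $\varepsilon$-controller and a small $\delta$. We construct signals $v$ and $y$, starting with $y(0)=x^0$, such that
$$
\|v-u\|\le C\delta\|u\|,\qquad |y-x|\le C\delta|x| .
$$
Near the origin, $y$ is also written in privileged coordinates. Away from the origin, we shall have $v=u$ and $y=x$. In the original coordinates, these signals are produced by $A=(v-u)u^\top/\|u\|^2$ and $B=(y-x)x^\top/\|x\|^2$, with $A=0$ when $u=0$. Both matrices have norm $O(\delta)$, so it suffices to replace $\delta$ by $\delta/C$ at the end.

We use two properties of the controller. First, if the process has been constructed up to a time $\tau\in[j,j+1)$, then $u$ is already determined up to the time $j+1$. Second, if we revise $v$ in the past but keep $y$, then $u$ does not change.

\begin{definition}
An arc with tolerance $\eta\le1$ and margin $\beta>0$ is a portion of the process that is divided by finitely many nodes into pieces $(\tau,\tau']$ with the following properties, where $L$ is the length of $u$ on the piece.
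\begin{itemize}
\item[(A1)] On the piece, $\|v-u\|\le\eta\|u\|$, $|y-x|\le\eta|x|$, and $L\le\vartheta|y|$.
\item[(A2)] For each $\xi\in\mathfrak g$ with $|\xi^{(d)}|\le\beta L^d$ for all $d$, there is a control $v'$ on the piece with $\|v'-u\|\le\eta\|u\|$ and $\Lambda(v')=\Lambda(v)+\xi$.
\end{itemize}
\end{definition}

By (A1), $L\le2\vartheta|x|$ on the closed piece. Using Lemma~\ref{lem_est}(i), we fix $\vartheta\le1/2$ so small that each $\mu_w$, including $\mu_1=|x|$, changes on a piece by at most $|x(\tau)|/2$.

The first lemma shows that a command fixed in advance cannot reduce $|x|$ by more than a fixed factor.

\begin{lemma}\label{lem_stage}
Let the process be constructed up to $\tau\in[j,j+1)$, and let $0<a=|x(\tau)|\le\delta^8$. Then it can be continued by an arc with $y=x$ and tolerance $\delta$, whose margin and number of pieces are bounded below and above, respectively, in terms of $\delta$. On this arc, $|x|\ge\delta^4a$ and the length of $u$ is at most $\delta^{-2}a$. The arc ends either at the time $j+1$, or earlier at a state with $|x|\ge2a$.
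\end{lemma}

\begin{proof}
Put $\sigma(t)=\int_\tau^t\|u\|$. We end the arc when $\sigma=\delta^{-2}a$ or $t=j+1$, whichever comes first. Number the fields so that $X_1=f_1$ and $X_2=f_2$. For $b\in\mathbb R^2$ with $|b|\le\delta/4$, put $u^b=u+\|u\|(b_1,b_2,0,\dots,0)^\top$. If $\|v-u^b\|\le\delta^6\|u\|$, then $\|v-u\|\le\delta\|u\|$ and $|x|\le C\delta^{-2}a\le C\delta^6$. Therefore
\begin{equation}\label{plane}
(x_1,x_2)=\gamma(\sigma)+\sigma b+O(\delta^4a),
\end{equation}
where $\gamma$ consists of the first two components of $x(\tau)+\sum_kf_k(0)\int_\tau^tu_k$. As a function of $\sigma$, the curve $\gamma$ is Lipschitz with constant $C$, and it does not depend on $b$.

There is a $c_0>0$ such that $|x|\ge a/2$ for $\sigma\le c_0a$. If the arc ends in this range, take $b=0$. Otherwise consider the curve $\Gamma(\sigma)=-\gamma(\sigma)/\sigma$ for $\sigma\ge c_0a$. Since $|\Gamma'|\le C/\sigma$, its length is $O(\ln(1/\delta))$. The $\delta^3$-neighborhood of $\Gamma$ and the $3\delta^2$-neighborhood of its endpoint have total area $O(\delta^3\ln(1/\delta))$. The square $|b|\le\delta/4$ has area $\delta^2/4$, so we can choose $b$ outside both neighborhoods. Then~\eqref{plane} gives $|x|\ge\delta^4a$ throughout, and $|x|\ge2a$ if $\sigma=\delta^{-2}a$.

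Divide the interval into at most $\lceil\vartheta^{-1}\delta^{-6}\rceil$ pieces with $L\le\vartheta\delta^4a$. On each piece with $L>0$, take $\sigma/L$ as the time, and apply Lemma~\ref{lem_ball} with $\eta=\delta^6$ and $v^0=u^b/\|u\|$. Let $v$ correspond to the center of the ball. Scaling back gives (A2). On a piece with $L=0$, take $v=0$.
\end{proof}

We call such an arc a \emph{stage}. The \emph{basic strategy} consists in concatenating stages, and it may be interrupted at any node. Within one sampling interval, the initial norms of successive stages at least double. Hence $|x|$ stays above $\delta^4$ times its initial value in that interval.

Now let $N$ be large, and put
$$
R=e^{-N},\qquad \alpha=\frac1{6r}.
$$
An arc is called \emph{admissible} if it lies in $\{|x|\le CR\}$, has tolerance $C\delta$, has at most $N^C$ pieces, and has a margin independent of $N$. The constants are uniform in the controller and in the past of the process. The symbol $o(\cdot)$ refers to $N\to\infty$ for fixed $\delta$, and the required size of $N$ may depend on $\delta$. The total length of the control on an admissible arc is at most $N^CR$.

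A \emph{revision} of an admissible arc is an admissible arc $\tilde x$, possibly with larger constants $C$ and a smaller margin, that has the same initial state, nodes, $y$, and $u$, and satisfies $|\tilde x-x|\le C\delta|x|$. The controller cannot distinguish an arc from its revision.

\begin{lemma}\label{lem_rev}
Consider an admissible arc from $z\ne0$ to $z'$.

(a) Let $w=w_i\ge2$, $0<\ell\le R$, and $\rho=\ell^wR^\alpha$. If $|z|\ge\ell$, $|z'|\le\rho$, and $|x|\ge\rho/2$ on the arc, then there is a revision with the endpoint $z'+\delta\rho(\mathbf e_i+o(1))$.

(b) Let $\lambda=1+\delta$ and $\Delta={\rm diag}(\lambda^{w_1},\dots,\lambda^{w_n})$. If $|z'|\le|z|$ and $|x|\ge|z|/4$ on the arc, then there is a revision with the endpoint
$$
\Delta z'+z-\Delta z+O(R^{1/2}|z|).
$$
\end{lemma}

\begin{proof}
On each piece, the new control will be $v$, $v'$, or $\lambda v'$, where $v'$ is given by (A2) with $|\xi^{(d)}|\le\beta L^d/2$. Such a control satisfies (A2) with margin $\beta/2$ and tolerance $\eta+2\delta$, and it differs from $v$ by $O(\delta\|u\|)$. Since $L\le|x|$, Gr\"onwall's inequality shows that it suffices to check the bound $|\tilde x-x|\le C\delta|x|$ at the nodes. This bound then implies $|y-\tilde x|\le C\delta|\tilde x|$.

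(a) Consider the pieces after the last node with $|x|\ge\ell$. Each has $L\le\ell$, and their total length is at least $c\ell$. Thus one of them has $N^{-C}\ell\le L\le\ell$, so that $\rho=o(L^w)$ and $L^{w+1}=o(\rho)$. On this piece, use (A2) with $\xi=\delta\rho Y_i$. By~\eqref{cf} with $d=w$, its endpoint moves by
$$
\delta\rho X_i(x)+O(L^{w+1})=\delta\rho(\mathbf e_i+o(1)).
$$
Keep all other controls. By~\eqref{gron}, the displacement retains this form up to the end of the arc. It is $O(\delta|x|)$ because $|x|\ge\rho/2$.

(b) For a homogeneous system, the control $\lambda v$ would produce the trajectory $\Delta x$ from the point $\Delta z$. We first show that, in general, small corrections of $\lambda v$ keep the solution from $\Delta z$ close to $\Delta x$.

In this proof, $x^j$ denotes the state at the $j$th node, and $\Sigma=N^C$ bounds the number of pieces. Write the corrected solution at the nodes as $\bar x^j=\Delta x^j+\zeta^j$, with $\zeta^0=0$, and put
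$$
m_i^j=\mu_{w_i}(x^j),\qquad E_i^j=|\zeta_i^j|/(m_i^j)^{w_i}.
$$
Suppose that all $E_i\le R^{1/2}$ up to the $j$th node. On the next piece, set
$$
\xi_i=-\zeta_i^j\ \text{ if } L\ge m_i^j/\Sigma,\qquad \xi_i=0\ \text{ otherwise}.
$$
Then $|\xi_i|\le R^{1/2}\Sigma^rL^{w_i}=o(L^{w_i})$. By (A2), there is a control $\bar v=\lambda v'$ with $\Lambda(\bar v)=\Lambda(\lambda v)+\sum_i\xi_iY_i$. We put $\bar x^{j+1}=\Phi_{\bar v}(\bar x^j)$.

By~\eqref{gauge}, $\mu_{w_i}(\bar x^j)\le Cm_i^j$ and $L\le m_i^j$. Homogeneity gives $P_i(\Delta x^j,\Lambda(\lambda v))=\lambda^{w_i}P_i(x^j,\Lambda(v))$. Applying Lemma~\ref{lem_est}(ii) to both solutions, we therefore get
$$
\zeta_i^{j+1}=\zeta_i^j+\xi_i+O\Big(\sum_{w_l<w_i}|\zeta_l^j|\,(m_i^j)^{w_i-w_l}+L\,(m_i^j)^{w_i}\Big).
$$
We always have $m_i^{j+1}\ge m_i^j/2$, $L\le CR$, and $m_l^j\le m_i^j$ for $w_l<w_i$. Moreover, either $\zeta_i^j+\xi_i=0$, or $L<m_i^j/\Sigma$. In the latter case, $m_i^{j+1}\ge(1-C/\Sigma)m_i^j$ by Lemma~\ref{lem_est}(i). In both cases,
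$$
E_i^{j+1}\le\Big(1+\frac C\Sigma\Big)E_i^j+C\sum_{w_l<w_i}E_l^j+CR .
$$
There are at most $\Sigma$ pieces, so induction on the weight gives $E_i^{j+1}\le(C\Sigma)^{w_i}R\le R^{1/2}$. The construction thus continues to the last node, and $|\zeta^j|\le R^{1/2}|x^j|$ by~\eqref{gauge}.

Finally, apply the same controls $\bar v$ from $z$ instead of $\Delta z$. By~\eqref{gron}, the resulting solution satisfies
$$
\tilde x^j=\Delta x^j+\zeta^j+z-\Delta z+O(N^CR|z|).
$$
This gives the required endpoint. Since $|z|\le4|x^j|$, it also gives $|\tilde x^j-x^j|\le C\delta|x^j|$.
\end{proof}

We can now show that each new bracket length multiplies the time needed by a factor of order $N/\ln(1/\delta)$.

\begin{lemma}\label{lem_key}
For $k=1,\dots,s$, there is a $c_k\in(0,1]$, independent of $\delta$, such that the following holds for large $N$. Suppose that $R^{s-k+1}\le\ell\le R$ and that the process has reached a state with $\ell\le|x|<2R$. Then it can be continued by an admissible arc on which $|x|\ge\ell^{\omega_k+1/2}$, and which either ends with $|x|\ge2R$ or lasts at least
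$$
T_k(N)=c_k\Big(\frac N{\ln(1/\delta)}\Big)^k .
$$
\end{lemma}

\begin{proof}
We end the construction as soon as the basic strategy, or an application of the induction hypothesis, brings us to a node at which $|x|\ge2R$ or the elapsed time is at least $N^k$. The required alternative then holds.

For $k=1$, follow the basic strategy through $\lfloor N/(8\ln(1/\delta))\rfloor$ sampling intervals, the first of which may be incomplete. Then $|x|\ge\ell R^{1/2}\ge\ell^{3/2}$. Each interval contains $O(N)$ stages, so the arc is admissible.

Let $k\ge2$. Put $w=\omega_k$, fix an index $i$ with $w_i=w$, and define
$$
\rho=\ell^wR^\alpha,\qquad \ell'=\ell R^{3\alpha}.
$$
Then $\rho=o(\ell')$ and $R^{s-k+2}\le\ell'\le R$. Since $\ell'\ge\ell^{1+1/(2r)}$, we also have
\begin{equation}\label{scales}
(\ell')^{\omega_{k-1}+1/2}\ge(\ell')^{w-1/2}\ge\ell^w>2\rho .
\end{equation}

\emph{Preparation.} Follow the basic strategy up to the first node with $|x|\le\rho$. By Lemma~\ref{lem_rev}(a), either this arc or its revision ends at a state $z$ with
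$$
|z|\le2\rho,\qquad |z_i|\ge\delta\rho/3 .
$$
We keep that arc. Then we perform the following cycles for as long as the current state $z$ satisfies $|z_i|\ge\rho R^\alpha$. Each cycle starts with the basic strategy, which runs up to the first node with $|x|\le|z|/2$ or $|x|\ge\ell'$.

\emph{Short cycle.} In the first case, the cycle ends at this node.

\emph{Long cycle.} In the second case, apply the induction hypothesis with $\ell'$ in place of $\ell$. This takes time at least $T_{k-1}(N)$, and $|x|>|z|$ during it by~\eqref{scales}. Then follow the basic strategy up to the first node $z'$ with $|z'|\le|z|/2$. On the whole cycle $|x|\ge|z|/4$, so Lemma~\ref{lem_rev}(b) provides a revision with some endpoint $\tilde z$. As $w\ge2$ and $|z|\le2R^{-\alpha}|z_i|$, we obtain
$$
|\tilde z_i|+\lambda^w|z_i'|\ge(\lambda^w-1)|z_i|-CR^{1/2}|z|\ge(2\delta-o(1))|z_i| .
$$
Hence one of the two endpoints has $i$th coordinate at least $\delta|z_i|/2$ in absolute value. We keep the corresponding arc. Its endpoint has norm at most $\frac34|z|$.

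\emph{Admissibility.} Each cycle multiplies $|z|$ by at most $3/4$. Thus $|z|\le2\rho$ at the start of every cycle, and there are $O(N)$ cycles. The basic strategy is used on $O(N^k)$ sampling intervals or parts of them, each containing $O(N)$ stages. The induction hypothesis is used $O(N)$ times, and each portion of the arc is revised at most once at the level $k$. Consequently, all arcs above are admissible with uniform constants. On all of them, $|x|\ge\rho R^\alpha/8\ge\ell^{w+1/2}$.

\emph{Duration.} On a short cycle $|x|\le2\ell'$, so the length of the control is at most $N^C\ell'\le\ell$. Since $\mu_w(z)\le(2\rho)^{1/w}\le\ell$, Lemma~\ref{lem_est}(i) gives $\mu_w\le C\ell$ on the cycle. By the same lemma, $x_i$ changes by at most
$$
N^C\ell^{w-1}\ell'=N^C\rho R^{2\alpha}\le N^CR^\alpha|z_i| .
$$
All short cycles together therefore reduce $|z_i|$ by a factor of at most $2$. If the cycles stop after $q$ long ones, then
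$$
\frac12\cdot\frac{\delta\rho}3\Big(\frac\delta2\Big)^q<\rho R^\alpha .
$$
This implies $q\ge cN/\ln(1/\delta)$. The arc lasts at least $qT_{k-1}(N)$, which completes the induction.
\end{proof}

\emph{End of the proof.} Below, the condition $|x|\ge R$ includes the states outside the coordinate neighborhood. Starting from such a state, use $v=u$ and $y=x$ until $|x|=R$. Then apply Lemma~\ref{lem_key} with $k=s$ and $\ell=R$. If the resulting arc ends with $|x|\ge2R$, repeat the procedure. Each repetition uses a command of length at least $cR$, and $u$ is integrable on each sampling interval. Hence the repetitions do not accumulate. We stop at the first moment, not interior to one of these arcs, at which the elapsed time is at least $T_s(N)$. Unless the solution ceases to exist earlier, away from the origin, this gives an \emph{epoch} of duration at least $T_s(N)$. Throughout the construction, $|x|\ge R^{r+1}$.

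Choose a large $N_0$ with $|x^0|\ge e^{-N_0}$, and concatenate the epochs with $N_q=(r+1)^qN_0$, $q=0,1,\dots$ In the $q$th epoch, $|x|\ge e^{-N_{q+1}}$. If $t$ belongs to this epoch and $q\ge1$, then $t\ge T_s(N_{q-1})$. Therefore
$$
\ln\frac1{|x(t)|}\le(r+1)^2N_{q-1}\le C\,t^{1/s}\ln\frac1\delta .
$$
The initial epoch is accounted for by the factor $\kappa$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_drift}}

(a) Put $\ell=\mu_r(x(j))$. By the ball--box theorem, there is a command $u$ on $[j,j+1)$ of length $O(\ell)$ with $\Phi_u(x(j))=0$. During this period $|x(t)|\le C\ell$. Comparing~\eqref{exp} for $u$ and $v$, and adding the contribution $O(\delta\ell^r)$ of the drift, we get $|x_i(j+1)|\le C(\delta+\ell)\ell^{w_i}$. Thus $\mu_r(x(j+1))\le\ell/2$ for small $\delta$ and $\ell$, and (a) follows.

(b) We may decrease $\delta$. Since the drift will act only near the origin, we may also increase $p$, and so assume that $1<p<r$. In this proof, constants may depend on $\delta$, $M$, $\varepsilon$, and $p$. Fix $\chi>0$ with $(1+\chi)p<r$, and put $\ell=R^{1+\chi}$. We show that, starting from $|x|=R$, we can keep $y=x$ and $|x|\ge R^{r+1}$ until $|x|\ge2R$ or the time $R^{-\chi}$ has elapsed.

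Follow the basic strategy, and stop at a node with $|x|\ge2R$. At the first sampling instant, $|x|\ge\delta^4R\ge\ell$. Consider a sampling interval $[j,j+1]$ that is completed without stopping. Let $a$ be the initial norm of its last stage. By Lemma~\ref{lem_stage}, the length of $u$ on this interval is at most
\begin{equation}\label{len}
2\delta^{-2}a\le2\delta^{-6}|x(j+1)|\le CR .
\end{equation}

Suppose that $|x(j)|\ge\ell$. Then $|x|\ge\delta^4\ell$ on the interval. If we keep $v$ and add the constant drift $\bar g=c\ell^p\mathbf e_n$, then by~\eqref{len} the solution moves by $(t-j)\bar g+o(|\bar g|)=o(\ell)$. For small $c$, this drift satisfies the bound of Assumption~\ref{as2} along the new solution. In the original coordinates, it is realized by $g(t,x)=b(t)\|x\|^p$ with $\|b(t)\|\le M$. The command on the interval is already fixed, so we may report the new state exactly. Choosing between the drifts $0$ and $\bar g$, we ensure that $|x_n(j+1)|\ge|\bar g|/3$. Since $w_n=r$, this gives
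$$
\mu_r(x(j+1))\ge c\ell^{p/r}.
$$

If $|x(j)|<\ell$, we use no drift. Then either $|x(j+1)|\ge\ell$, or $\mu_r$ decreases on the interval by at most $C\ell$, by~\eqref{len} and Lemma~\ref{lem_est}(i).

Over the time $R^{-\chi}+1$, these losses sum to $O(R)=o(\ell^{p/r})$. At every sampling instant we therefore have $|x|\ge\ell$ or $\mu_r(x)\ge R$. In both cases $|x|\ge R^r$. Between the sampling instants, $|x|\ge\delta^4R^r/2\ge R^{r+1}$, as claimed.

Now concatenate epochs as in the proof of Theorem~\ref{thm_low}, with $e^{\chi N}$ in place of $T_s(N)$. For $t$ in the $q$th epoch, $q\ge1$, we have $t\ge e^{\chi N_{q-1}}$. Hence $|x(t)|\ge t^{-(r+1)^2/\chi}$, which proves (b).\hfill$\square$

\section{Examples}

\subsection{Underwater vehicle}

The vehicle model from~\cite{GZ19} has position $(x_1,x_2,x_3)$, Euler angles $(x_4,x_5,x_6)$, and the vector fields
$$
\begin{aligned}
f_1&=(\cos x_5\cos x_6,\ \cos x_5\sin x_6,\ -\sin x_5,\ 0,\ 0,\ 0)^\top,\qquad f_2=\mathbf e_4,\\
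f_3&=(0,\ 0,\ 0,\ \sin x_4\tan x_5,\ \cos x_4,\ \sin x_4\sec x_5)^\top,\\
f_4&=(0,\ 0,\ 0,\ \cos x_4\tan x_5,\ -\sin x_4,\ \cos x_4\sec x_5)^\top .
\end{aligned}
$$
Since $[f_1,f_3](0)=\mathbf e_3$ and $[f_1,f_4](0)=-\mathbf e_2$, we have $r=s=2$ and
$$
a(y)=(-y_1,-y_4,-y_5,-y_6,-y_3,y_2)^\top .
$$
Feedback~\eqref{cont} oscillates only when $y_2$ or $y_3$ is the dominant measured coordinate. By Theorems~\ref{thm_up} and~\ref{thm_low}, the best guaranteed value of $\ln(1/\|x(t)\|)$ is of order $\sqrt{t/\varepsilon}\,\ln(1/\delta)$ for small $\delta$ and large $t$. The critical order of the drift is two.

\subsection{Front-wheel drive car}

For the car model from~\cite{GZ19},
$$
f_1=(\cos x_3\cos x_4,\ \sin x_3\cos x_4,\ \sin x_4,\ 0)^\top,\qquad f_2=\mathbf e_4 .
$$
Here $[f_1,f_2](0)=-\mathbf e_3$ and $[[f_1,f_2],f_1](0)=-\mathbf e_2$. Thus $r=s=3$ and $a(y)=(-y_1,-y_4,y_3,y_2)^\top$. For a fixed small $\delta$ and a fixed small $x^0\ne0$, the least time that guarantees parking with accuracy $\rho$ is of order
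$$
\varepsilon\Big(\frac{\ln(1/\rho)}{\ln(1/\delta)}\Big)^3\quad\text{as }\rho\to0 .
$$
A drift bounded by $M\|x\|^3$ with $\varepsilon M\le\delta$ does not change this order. If drifts of order $p\in[1,3)$ are allowed, then the worst-case time grows at least as a power of $1/\rho$.

\subsection{Martinet system}

Let $f_1=(1,0,0)^\top$ and $f_2=(0,1,x_1^2)^\top$. The growth vector at the origin is $(2,2,3)$, so $r=3$ and $s=2$. The critical order of the drift is three, as for the car. The optimal rate, however, has the exponent $1/2$, as for the underwater vehicle.

\section{Conclusions}

We have determined the optimal local convergence rate for systems satisfying Assumption~\ref{as1} with sampled or delayed measurements and small relative errors in the input and the output. Up to constants in the exponent, it is $\delta^{(t/\varepsilon)^{1/s}}$. This rate is attained by a periodic sampled feedback that uses only the latest measurement, and neither memory nor large controls can improve it. Under input errors, the degree of nonholonomy is the least order of the drift that is compatible with faster than polynomial convergence.

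The lower bounds are worst-case statements for deterministic controllers, and they allow full error matrices that vary arbitrarily fast. Randomized controllers and errors with a prescribed modulus of continuity are not covered. It also remains open whether the optimal rate can be attained by a sampled feedback that is continuous in the measurement.

\end{document}
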